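\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\row}[1]{\langle #1\rangle}

\begin{document}
\title{The Worst-Case Cost of Constant Dimension and of Random Basis Selection in Subspace Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uch\^oa-Filho and N\'obrega bounded the capacity of noncoherent random linear coding networks from below by sending subspaces of one dimension, each through a uniformly random basis. We determine how much each of these two restrictions can cost. The channel is memoryless and free of additive errors, carries $h$ packets of length $T\ge h$ over $\F$, and the worst case is taken over all distributions of its $h\times h$ transfer matrix. When bases may be chosen freely, the worst-case gap between the subspace coding capacity and the best constant-dimension rate is $\beta(\log h-\log\log h)+O(1)$ bits, where $\beta=h/\max\{h,T-h\}$, uniformly in $q$ and $T$. For matrix coding with $T=h$, a constant rank can cost $\log h-O(1)$ bits, so the known bound $\log(h+1)$ is tight there up to an additive constant. When dimensions may be chosen freely, random basis selection reduces the subspace coding capacity by a factor of at most $4/3+o(1)$ as $h\to\infty$, and we find the sharp factor for every ratio $h/T$.
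\end{abstract}

\section{Introduction}

A network whose nodes forward random linear combinations of packets~\cite{Ho} multiplies the transmitted matrix by a random transfer matrix. When neither end knows the realization of this matrix, it is natural to encode information in the row space of the transmitted matrix, as Koetter and Kschischang proposed~\cite{KK}. The capacity of the resulting channel was studied by Silva \emph{et al.}~\cite{SKK} for a uniform invertible transfer matrix, and by Jafari Siavoshani \emph{et al.}~\cite{JMFD} for one with independent uniform entries. In both models the optimal input may mix several dimensions.

Uch\^oa-Filho and N\'obrega~\cite{UN} allowed the $h\times h$ transfer matrix to have any distribution. They sent only subspaces of dimension $h$, and represented each by a uniformly random basis. The channel then becomes symmetric, and its capacity is a closed-form lower bound that depends only on the rank distribution. They left open the use of several dimensions, as well as the distance from their bound to capacity.

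Later work gave partial answers. N\'obrega \emph{et al.}~\cite{NSU} extended the formula to every input dimension and showed that the best dimension loses at most $\log(h+1)$ bits in their model. Yang \emph{et al.}~\cite{YHMYY} gave a logarithmic bound on this loss for arbitrary transfer matrices, and later studied the subspace coding capacity when the choice of bases matters~\cite{YHMY}. To our knowledge, the logarithmic bound has not been improved for arbitrary transfer matrices, and no example with an unbounded loss has been given for this channel. As for random basis selection, the bounds in~\cite{YHMYY} show that it costs a factor of at most $T/(T-h)$, where $T$ is the packet length.

In this paper, we find the worst case of both restrictions over all transfer matrix distributions, for the memoryless channel without additive errors and with $T\ge h$. Our main result, Theorem~\ref{th:main}, is that the largest loss of constant-dimension subspace coding, with freely chosen bases, is
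\[
\frac{h}{\max\{h,T-h\}}\,(\log h-\log\log h)+O(1)
\]
bits. The lower bound comes from a transfer matrix whose kernel is built from random symmetric matrices, which makes about $h/\log h$ input dimensions almost equally good. The upper bound improves the known one by $\log\log h-O(1)$ when $T\le 2h$, and lowers its leading coefficient when $T>2h$. Theorem~\ref{th:matrix} shows that the first improvement is special to subspace coding: if $T=h$ and the receiver keeps the whole matrix, a constant rank can cost $\log h-O(1)$ bits. These results concern growth in $h$, and our additive constants are too large to make them informative for small $h$.

Random basis selection can cost much more, namely a fixed fraction of the rate. Theorem~\ref{th:sel} shows that, for large $h$ and freely chosen dimensions, the worst factor is $1/(1-\alpha+\alpha^2)+o(1)$, where $\alpha=\min\{h/T,1/2\}$. Thus it asymptotically retains at least three quarters of the subspace coding capacity.

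Section~\ref{sec:pre} fixes the model and collects some estimates. Section~\ref{sec:dim} treats the restriction to one dimension, and Section~\ref{sec:sel} treats random basis selection. Section~\ref{sec:con} lists consequences and remaining questions.

\section{Preliminaries and Notation}\label{sec:pre}

Boldface marks random objects. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

\subsection{The Matrix Channel and Its Capacities}

Let $2\le h\le T$. The channel is $\Y=\G\X$, where $\X,\Y\in\F^{h\times T}$. The transfer matrix $\G\in\F^{h\times h}$ is drawn afresh in each time slot, independently of $\X$. Its distribution is arbitrary and known to both ends, while its value is known to neither. We write $\row{X}$ for the row space of $X$, and
\[
\N=\ker\G\subseteq\F^h,\qquad \br=\operatorname{rank}\G,\qquad \bv=\operatorname{rank}\Y .
\]

An input distribution specifies a distribution of $\row{\X}$ together with a \emph{basis selector}, that is, a rule for choosing $\X$ given $\row{\X}$. As in~\cite{YHMYY,YHMY}, the subspace coding capacity and the matrix (Shannon) capacity are
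\[
C_S=\max_{p_\X}I(\row{\X};\row{\Y}),\qquad C_M=\max_{p_\X}I(\X;\Y).
\]
Let $C_S^c$ and $C_M^c$ be the same maxima over inputs of constant rank, the rank being optimized too. Clearly $C_S\le C_M$ and $C_S^c\le C_M^c$. The rank of $\X$ is a function of $\row{\X}$ and takes at most $h+1$ values, so conditioning on it gives the known bounds
\begin{equation}\label{eq:known}
0\le C_S-C_S^c\le\log(h+1),\qquad 0\le C_M-C_M^c\le\log(h+1).
\end{equation}

\subsection{Counting Subspaces}

The number of $v$-dimensional subspaces of $\F^m$ satisfies~\cite[Lemma~4]{KK}
\begin{equation}\label{eq:gauss}
q^{v(m-v)}\le\binom{m}{v}_q\le 4q^{v(m-v)} .
\end{equation}
Throughout, we put
\[
\varphi(v)=v(T-v),\quad k=\min\{h,\lfloor T/2\rfloor\},\quad n=T-k,\quad
\beta=\frac{h}{\max\{h,T-h\}},\quad \ell=\log h-\log\log h .
\]
The function $\varphi$ is strictly increasing on $\{0,\dots,k\}$, and its maximum on $\{0,\dots,h\}$ is $\varphi(k)$. Also,
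\begin{equation}\label{eq:kn}
h/3\le k\le n,\qquad n\ge h/2,\qquad \beta-2/h\le k/n\le\beta .
\end{equation}
We use Gibbs' inequality in the form
\begin{equation}\label{eq:gibbs}
H(\mathbf z)\le\E f(\mathbf z)+\log\sum_z2^{-f(z)} .
\end{equation}
In particular, $H(\mathbf z)\le\E\mathbf z+1$ if $\mathbf z$ is a nonnegative integer. We also need a standard first-moment estimate.

\begin{lemma}\label{le:restrict}
Let a linear map on a space $W$ over $\F$ have rank $v$, and let $\mathbf W'$ be a uniform $j$-dimensional subspace of $W$. Write the rank of the restriction to $\mathbf W'$ as $s-\bd$, where $s=\min\{v,j\}$. Then $\E[q^{\bd}-1]\le q^{s-j}$.
\end{lemma}
\begin{proof}
Let $u=\dim W$. If $v\ge j$, then $q^\bd-1$ counts the nonzero kernel vectors in $\mathbf W'$. There are fewer than $q^{u-v}$ nonzero kernel vectors, and each lies in $\mathbf W'$ with probability at most $q^{j-u}$. The mean is therefore at most 1.

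If $v<j$, then $q^\bd-1$ counts the nonzero linear forms on $W$ that vanish on both the kernel and $\mathbf W'$. Fewer than $q^v$ nonzero forms vanish on the kernel, and each vanishes on $\mathbf W'$ with probability at most $q^{-j}$.
\end{proof}

\subsection{Random Basis Selection}

The random basis selector draws $\X$ uniformly among the $h\times T$ matrices with the given row space $U$. If $\dim U=u$, the output is a uniform subspace of $U$ of dimension $\bv_u$, where $\bv_u$ is the rank of $\G$ on a uniform $u$-dimensional subspace of $\F^h$. The capacity with input dimension $u$ is
\[
R_u=\E\log\left[\binom{T}{\bv_u}_q\Big/\binom{u}{\bv_u}_q\right].
\]
This is the result of~\cite{UN} for $u=h$, and of~\cite[Theorem~5]{NSU} in general. The ratio in brackets equals $\prod_{i<\bv_u}(q^T-q^i)/(q^u-q^i)$. Together with (\ref{eq:gauss}), this gives
\begin{equation}\label{eq:Ru}
(T-u)\,\E[\bv_u]\log q\le R_u\le(T-u)\,\E[\bv_u]\log q+2 .
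\end{equation}
Let $C_R$ be the capacity under this selector when all dimensions are allowed. As in (\ref{eq:known}),
\begin{equation}\label{eq:CR}
\max_uR_u\le C_R\le\max_uR_u+\log(h+1).
\end{equation}

\section{The Cost of a Constant Dimension}\label{sec:dim}

Like~\cite{YHMY} (whose matrices are the transposes of ours), we group inputs by their column space. If $X$ has column space $W\subseteq\F^h$, then $\row{\G X}$ is the annihilator of $\ker(\G X)=X^{-1}(\N\cap W)$. Hence, given $X$, the subspaces $\row{\G X}$ and $\N\cap W$ determine each other. For any subspace $W$ of $\F^h$, let $\bv_W=\dim\G W$ and
\[
J(W)=\E[\varphi(\bv_W)]\log q-H(\N\cap W\mid\bv_W).
\]
The first term measures the size of the output alphabet, and the second measures the noise. Let $J^*=\max_WJ(W)$. Two examples show what a large loss requires.

\begin{example}
If $\G$ is always invertible, then $J(W)=\varphi(\dim W)\log q$ and $C_S=\log\sum_{u\le h}\binom Tu_q$. The terms of this sum decay geometrically away from the largest, so one dimension loses only $O(1)$ bits.
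\end{example}

\begin{example}\label{ex:sym}
Let $h=2\rho$ and $T=2h+1$. With probability $1/3$, let $\G$ be invertible. Otherwise, let $\N=\{(\bS z,z):z\in\F^\rho\}$, where $\bS$ is a uniform symmetric $\rho\times\rho$ matrix. Let $W$ consist of the first $\rho+w$ coordinates, where $1\le w\le\rho$. The first $w$ columns of $\bS$ have $\rho w-\binom w2$ free entries, so
\[
\frac{J(W)}{\log q}=\frac13\varphi(\rho+w)+\frac23\left(\varphi(\rho)-\rho w+\binom w2\right)=\varphi(\rho)
\]
for every $w$. The concavity of the noise cancels that of $\varphi$, and the choice of $w$ can carry information for free.
\end{example}

\subsection{The Rate of a Column Space}

\begin{lemma}\label{le:J}
(a) If $\mathbf W$ is the column space of the input $\X$, then
\[
I(\X;\row{\Y})\le H(\bv\mid\br)+\E J(\mathbf W)+2 .
\]
(b) If $\dim W\le T/2$, some input with column space $W$ has $I(\row{\X};\row{\Y})\ge J(W)-1$.
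\end{lemma}
\begin{proof}
(a) We have $I(\X;\row\Y)=I(\X;\bv)+H(\row\Y\mid\bv)-H(\row\Y\mid\X,\bv)$. Since $\X$ and $\br$ are independent, the first term is at most $I(\X;\bv\mid\br)\le H(\bv\mid\br)$. The second is at most $\E[\varphi(\bv)]\log q+2$ by (\ref{eq:gauss}). The third is the average of $H(\N\cap W\mid\bv_W)$ over the values $W$ of $\mathbf W$.

(b) Let $u=\dim W$ and $M=\binom Tu_q$. Independently for each $u$-dimensional $U\subseteq\F^T$, draw $\X_U$ uniformly among the matrices with row space $U$ and column space $W$. Each outcome is a deterministic selector, which we use with a uniform input subspace. Let $P_U$ be its output distribution on input $U$, and let $P=M^{-1}\sum_UP_U$. The expectations of $P$, $P_U$ and $H(P)$ below are over the selector.

Let $p$ be the distribution of $\bv_W$. By invariance under $\mathrm{GL}_T(\F)$, a subspace $V$ of dimension $v\le u$ has
\[
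Q(V):=\E P(V)=p(v)\Big/\binom Tv_q .
\]
Now $P_U(V)\le p(v)$, and $M\ge\binom Tv_q$ because $v\le u\le T/2$. By independence,
\[
\E[P(V)\mid\X_U]\le P_U(V)/M+Q(V)\le2Q(V).
\]
Jensen's inequality, applied given $\X_U$, yields
\[
\E H(P)=-\frac1M\sum_{U,V}\E[P_U(V)\log P(V)]\ge-\sum_VQ(V)\log(2Q(V))\ge H(\bv_W)+\E[\varphi(\bv_W)]\log q-1 .
\]
Every $P_U$ has entropy $H(\N\cap W)=H(\bv_W)+H(\N\cap W\mid\bv_W)$. Hence the mutual information is at least $J(W)-1$ on average, and so for some selector.
\end{proof}

\subsection{A Channel with Many Equally Good Dimensions}

In Example~\ref{ex:sym}, the receiver learns $w$ only when $\G$ is invertible. We now adjust the number of symmetric blocks to make this event as likely as the packet length permits.

\begin{lemma}\label{le:lower}
For all $q$ and $2\le h\le T$, some distribution of $\G$ has $C_S-C_M^c\ge\beta\ell-12$.
\end{lemma}
\begin{proof}
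If $k<16$, then $h\le31$ and $\G=0$ will do. Otherwise, put
\[
b=\Big\lfloor\frac{k}{\log k}\Big\rfloor,\quad \rho=k-b,\quad L=\lfloor b/3\rfloor,\quad D=T-2\rho-1,\quad
\kappa=\frac{2\rho}{D},\quad\varepsilon=\frac{\rho}{\rho+D}.
\]
Then $D\ge2b-1\ge b$ and $b\le\rho$, so $\lceil\kappa\rceil\le3\rho/b$. Hence $\lceil\kappa\rceil L\le\rho$. Also $1\le L\le h-\rho$ and $\rho+L\le T/2$.

\emph{The channel.} Let $\bK\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ have mean $\kappa$. Given $\bK=K$, let $\bS$ be uniform among the $\rho\times(h-\rho)$ matrices whose upper left $KL\times L$ corner is a stack of $K$ symmetric $L\times L$ blocks. Let $\G_0=I_h$ with probability $\varepsilon$, and otherwise let
\[
\G_0=\begin{bmatrix}I_\rho&-\bS\\0&0\end{bmatrix},
\]
whose kernel is $\{(\bS z,z):z\in\F^{h-\rho}\}$. Finally, let $\G$ be $\G_0$ multiplied on the left by an independent uniform invertible matrix. Then $\N=\ker\G_0$. Given $\X$ and $\row\Y$, the matrix $\Y$ is uniform among those with its row space, so $I(\X;\Y)=I(\X;\row\Y)$.

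Put $\nu_K(w)=\rho w-K\binom w2$, so that $\E\nu_\bK(w)=\nu_\kappa(w)$. For every $w$,
\begin{equation}\label{eq:flat}
(1-\varepsilon)\nu_\kappa(w)=\varepsilon w(D+1-w)=\varepsilon\big(\varphi(\rho+w)-\varphi(\rho)\big).
\end{equation}

Identify $\F^L$ with the first $L$ coordinates of $\F^{h-\rho}$. Let $Z\subseteq\F^{h-\rho}$ have dimension $w$, and let $w_0=\dim(Z\cap\F^L)$. We claim that, given $\bK=K$, the restriction of $\bS$ to $Z$ is uniform on a space of dimension
\begin{equation}\label{eq:dim}
\rho w-K\binom{w_0}2\ge\nu_K(w).
\end{equation}
Congruence preserves the uniform distribution on symmetric matrices. To count the restrictions to $Z\cap\F^L$, we may therefore take this space to consist of the first $w_0$ coordinates, and those columns have $\rho w_0-K\binom{w_0}2$ free entries. Extend a basis of $Z\cap\F^L$ to one of $Z$. The added vectors are linearly independent modulo $\F^L$, so their images are uniform and independent given the first $L$ columns of $\bS$. This proves the claim.

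\emph{Inputs of constant rank.} Let $\X$ have rank $u$. Let the state $\boldsymbol\sigma$ record whether $\G$ is invertible and, if it is not, the value of $\bK$. It is independent of $\X$, so $I(\X;\Y)\le I(\X;\row\Y\mid\boldsymbol\sigma)$.

In the invertible state, the entropy of $\row\Y$ is at most $\varphi(u)\log q+2$. In the other states, $\row\Y$ has dimension at most $s=\min\{u,\rho\}$, so it takes at most $4\sum_{v\le s}q^{\varphi(v)}\le8q^{\varphi(s)}$ values. For $u\le\rho$, this gives $I(\X;\Y)\le\varphi(\rho)\log q+3$.

Now let $u=\rho+w$ with $w\ge1$. Fix any input, with column space $W$, and a singular state $K$. Since $\N$ has codimension $\rho$, each possible value of $\N\cap W$ has dimension at least $w$. It therefore prescribes $\bS$ on some $w$-dimensional space $Z$, and by (\ref{eq:dim}) its probability is at most $q^{-\nu_K(w)}$. The entropy of $\row\Y$ given this input and state is thus at least $\nu_K(w)\log q$. By (\ref{eq:flat}),
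\[
I(\X;\Y)\le\big[\varepsilon\varphi(\rho+w)+(1-\varepsilon)(\varphi(\rho)-\nu_\kappa(w))\big]\log q+3=\varphi(\rho)\log q+3 .
\]
We conclude that $C_M^c\le\varphi(\rho)\log q+3$.

\emph{An input of mixed dimension.} For $1\le w\le L$, let $W_w$ consist of the first $\rho+w$ coordinates of $\F^h$. If $\G$ is invertible, then $\bv_{W_w}=\rho+w$ and $\N\cap W_w=0$. Otherwise $\bv_{W_w}=\rho$, and $\N\cap W_w$ is determined by the first $w$ columns of $\bS$. By (\ref{eq:dim}) with $w_0=w$, these columns have entropy at most $1+\nu_\kappa(w)\log q$. Hence $J(W_w)\ge\varphi(\rho)\log q-1$ by (\ref{eq:flat}).

Choose $\mathbf w$ uniformly in $\{1,\dots,L\}$, and then use the input of Lemma~\ref{le:J}(b) for $W_{\mathbf w}$. The variable $\mathbf w$ is a function of $\row\X$, and the channel from $\mathbf w$ to $\bv$ is an erasure channel with erasure probability $1-\varepsilon$. Therefore
\[
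C_S\ge I(\mathbf w;\bv)+I(\row\X;\row\Y\mid\mathbf w)\ge\varepsilon\log L+\varphi(\rho)\log q-2,
\]
and $C_S-C_M^c\ge\varepsilon\log L-5$.

Finally,
\[
\varepsilon\ge\frac{k-b}{n+b}\ge\frac kn-\frac2{\log k},\qquad k\ge L\ge\frac{k}{6\log k}\ge\frac{h}{18\log h}.
\]
Using (\ref{eq:kn}) and $h\ge16$, we get $\varepsilon\log L\ge(k/n)\ell-\log18-2\ge\beta\ell-7$.
\end{proof}

\subsection{A Converse for Every Transfer Matrix}

A nearly optimal column space cannot be improved much by adding a random vector, nor by passing to a random subspace. These two facts constrain the distribution of the output dimension. For $0\le v\le r\le h$, define
\[
a(v,r)=(1-q^{v-r})(T-2v-1)-q^{v-r}v,\qquad t(v)=\max\{v-k,0\}.
\]

\begin{lemma}\label{le:local}
Every subspace $W$ of $\F^h$ satisfies
\begin{align}
\E\,a(\bv_W,\br)&\le J^*-J(W)+1,\label{eq:add}\\
\E\,t(\bv_W)&\le J^*-J(W)+6.\label{eq:cut}
\end{align}
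Moreover, $C_S^c\ge J^*-7$.
\end{lemma}
\begin{proof}
In this proof, write $\bv=\bv_W$ and $\bv'=\bv_{W'}$.

First let $W'=W+\F z$ for a vector $z\in\F^h$. Then $\bv'-\bv\in\{0,1\}$. If $\bv'=\bv+1$ or $z\in W$, then $\N\cap W'=\N\cap W$. Otherwise, $\N\cap W'$ is spanned by $\N\cap W$ and a vector $z+y$ with $y\in W$. Only the class of $y$ modulo $\N\cap W$ matters, which leaves $q^\bv$ possibilities. Thus
\begin{align*}
H(\N\cap W'\mid\bv')&\le H(\bv\mid\bv')+H(\N\cap W\mid\bv)+H(\N\cap W'\mid\N\cap W,\bv')\\
&\le1+H(\N\cap W\mid\bv)+\E[\bv\,1_{\bv'=\bv}]\log q .
\end{align*}
Since $\varphi(v+1)-\varphi(v)=T-2v-1$, it follows that
\[
J^*\ge J(W')\ge J(W)-1+\E\big[(T-2\bv-1)1_{\bv'>\bv}-\bv\,1_{\bv'=\bv}\big]\log q .
\]
Average this over a uniform $z$. Given $\G$, the vector $\G z$ is uniform on the image of $\G$, so $\bv'=\bv$ with probability $q^{\bv-\br}$. As $\log q\ge1$ and $J^*\ge J(W)$, we obtain (\ref{eq:add}).

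Inequality (\ref{eq:cut}) is trivial if $\dim W\le k$. Assume $\dim W>k$, so that $k=\lfloor T/2\rfloor$, and now let $W'$ be a $k$-dimensional subspace of $W$. Put $\mathbf s=\min\{\bv,k\}$, $\mathbf t=t(\bv)$ and $\bd=\mathbf s-\bv'$. Since $\N\cap W'$ is a function of $\N\cap W$, and $\bv-\bv'=\mathbf t+\bd$,
\begin{equation}\label{eq:cutH}
H(\N\cap W'\mid\bv')\le H(\N\cap W\mid\bv)+H(\bv-\bv')\le H(\N\cap W\mid\bv)+\E[\mathbf t+\bd]+1 .
\end{equation}
From $T\le2k+1$ and $d\le d(d+1)/2\le(q^d-1)/(q-1)$, we get
\begin{align*}
\varphi(\mathbf s)-\varphi(\bv)&\ge\mathbf t(\mathbf t-1)\ge0,\\
\varphi(\mathbf s)-\varphi(\bv')&=\bd(T-2\mathbf s+\bd)\le2(k-\mathbf s+1)\frac{q^\bd-1}{q-1}.
\end{align*}
Average over a uniform $W'$. By Lemma~\ref{le:restrict}, $\bd$ has mean at most 1. Since $(j+1)q^{-j}\le1$ for integers $j\ge0$, the same lemma shows that $\varphi(\mathbf s)-\varphi(\bv')$ has mean at most $2/(q-1)\le2/\log q$. With (\ref{eq:cutH}), the average of $J(W')$ is therefore at least
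\[
J(W)+\E[\mathbf t(\mathbf t-2)]-4\ge J(W)+\E\mathbf t-6,
\]
where we used $(t-1)(t-2)\ge0$ for integers $t$. This proves (\ref{eq:cut}).

Applied to a maximizer of $J$, the same argument shows that some subspace of dimension at most $k$ has $J\ge J^*-6$. Lemma~\ref{le:J}(b) then gives $C_S^c\ge J^*-7$.
\end{proof}

\begin{lemma}\label{le:upper}
Every distribution of $\G$ has $C_S-C_S^c\le\beta\ell+20$.
\end{lemma}
\begin{proof}
If $n<24$, then $h<48$ and (\ref{eq:known}) suffices. Otherwise, define $x\ge3$ by $x2^x=n$, and put
\[
\lambda=\frac xn=2^{-x}\le\frac18,\qquad f(v,r)=\lambda a(v,r)+\frac{t(v)}2,\qquad
\Lambda=\max_r\sum_{v=0}^r2^{-f(v,r)} .
\]
Consider any input, with column space $\mathbf W$. Lemma~\ref{le:local} gives $\E f(\bv,\br)\le J^*-\E J(\mathbf W)+4$, and (\ref{eq:gibbs}) gives $H(\bv\mid\br)\le\E f(\bv,\br)+\log\Lambda$. By Lemma~\ref{le:J}(a), $C_S\le J^*+6+\log\Lambda$. Hence
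\begin{equation}\label{eq:Lambda}
C_S-C_S^c\le13+\log\Lambda .
\end{equation}

To bound $\Lambda$, fix $r$ and write $p=q^{v-r}$. Since $T-2v-1=(n-k)+2(k-v)-1$ and $pv\le pk+t(v)$,
\[
f(v,r)+\lambda k\ge(1-p)x+\lambda(1-p)\big(2(k-v)-1\big)+\big(\tfrac12-\lambda\big)t(v).
\]
For $v=r$, the right side is nonnegative. For $v<r$ we have $1/2\le1-p\le1$. Treating $v<k$ and $v\ge k$ separately, and using $\frac12-3\lambda\ge\lambda$, we find that the right side is then at least
\[
(1-p)x+\lambda(|v-k|-1).
\]
Now split $\sum_v2^{-f(v,r)-\lambda k}$ into three parts.
\begin{itemize}
\item The term $v=r$ is at most 1.
\item The terms with $1\le r-v<\log x$ sum to at most $(\log x)2^{\lambda-x/2}\le1$.
\item The remaining terms have $px\le1$. They sum to at most
$2^{\lambda+1-x}\sum_{j\in\mathbb Z}2^{-\lambda|j|}\le2^{\lambda+1}\lambda(1+3/\lambda)\le7$.
\end{itemize}
Thus $\log\Lambda\le kx/n+\log9$.

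Since $n\le4^x$ and $h\le n^2$, we have $x=\log n-\log x\le\log n-\log\log h+2$. Also $(k/n)\log(n/k)\le1$ and $k\le h$. Therefore $kx/n\le(k/n)\ell+3\le\beta\ell+3$, and the lemma follows from (\ref{eq:Lambda}).
\end{proof}

\begin{theorem}\label{th:main}
For every prime power $q$ and all $2\le h\le T$,
\[
-12\le\sup_{\G}\,(C_S-C_S^c)-\frac{h}{\max\{h,T-h\}}(\log h-\log\log h)\le20,
\]
where the supremum is over all distributions on $\F^{h\times h}$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{le:lower} and~\ref{le:upper} with $C_S^c\le C_M^c$.
\end{proof}

\subsection{Matrix Coding}

Lemma~\ref{le:upper} has no analogue for a receiver that keeps the whole matrix $\Y$. Our example uses a subcode of a Gabidulin code~\cite{Gab} with prescribed generalized weights. Such subcodes were constructed by Gorla \emph{et al.}~\cite[Section~4]{GLMS}. We derive the properties we need directly, and draw $\G$ from the dual code.

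\begin{theorem}\label{th:matrix}
If $T=h$, then $\sup_\G(C_M-C_M^c)=\log h+O(1)$, uniformly in $q$.
\end{theorem}
\begin{proof}
By (\ref{eq:known}), it suffices to give an example for $h\ge16$. Let $m=\lfloor h/2\rfloor$. Identify $\F^h$ with the field $\mathbb F_{q^h}$, and $h\times h$ matrices with $\F$-linear maps on it. Orthogonal complements in $\F^h$ refer to the standard dot product.

\emph{The channel.} Choose subspaces $Z_0\subset\dots\subset Z_{m-1}$ with $\dim Z_i=i$. The subspace polynomial $\pi_i(y)=\prod_{z\in Z_i}(y-z)$ is $\F$-linear, with degree $q^i$ and kernel $Z_i$. Choose $\F$-subspaces $\Gamma_i\subseteq\mathbb F_{q^h}$ of dimension $h-2i-1=\varphi(i+1)-\varphi(i)$, and let
\[
\mathcal D=\Big\{\sum_{i=0}^{m-1}\gamma_i\pi_i:\gamma_i\in\Gamma_i\Big\}.
\]
If $\gamma_i$ is the last nonzero coefficient of $M\in\mathcal D$, counting roots gives $\dim\ker M\le i$. In particular, every nonzero $M\in\mathcal D$ has rank greater than $m$. Let $\G$ be uniform among the matrices $G$ with $\operatorname{tr}(GM^\top)=0$ for all $M\in\mathcal D$.

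Let $W\subseteq\F^h$ have dimension $u=h-j$. The form $G\mapsto\operatorname{tr}(GM^\top)$ depends only on the restriction of $G$ to $W$ exactly when the rows of $M$ lie in $W$. Hence the restriction of $\G$ to $W$ is uniform on a space of dimension $uh-\delta(W)$, where
\[
\delta(W)=\dim\{M\in\mathcal D:W^\perp\subseteq\ker M\}.
\]
By the root count, such an $M$ is determined by its coefficients $\gamma_i$ with $i\ge j$. Since $\varphi(j)=\varphi(u)\le\varphi(m)$, it follows that
\begin{equation}\label{eq:delta}
\delta(W)\le\varphi(m)-\varphi(u).
\end{equation}
Equality holds for $W=Z_j^\perp$ with $j<m$, because $\pi_i$ vanishes on $Z_j$ for all $i\ge j$.

\emph{Inputs of constant rank.} For an input of rank $u$, the output takes at most $\binom hu_qq^{uh}\le4q^{\varphi(u)+uh}$ values. By (\ref{eq:delta}), $H(\Y\mid\X)\ge(uh+\varphi(u)-\varphi(m))\log q$. Thus $C_M^c\le\varphi(m)\log q+2$.

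\emph{An input of mixed rank.} Fix an integer $j$ with $h/4\le j<m$, and let $u=h-j$. Let the columns of $A\in\F^{h\times u}$ be a basis of $W=Z_j^\perp$, and send $\X=A\mathbf B$ with $\mathbf B$ uniform on $\F^{u\times h}$. Then
\[
H(\Y\mid\X)\le H(\G A)=(uh+\varphi(u)-\varphi(m))\log q .
\]
Let $Y$ have rank $u$ and column space $V$. The event $\G A\mathbf B=Y$ forces $\G W=V$, and then $\G$ determines $\mathbf B$. The inclusion $\G W\subseteq V$ means that $\operatorname{tr}(\G M^\top)=0$ for all $M$ with rows in $W$ and columns in $V^\perp$. These $M$ form a space of dimension $uj=\varphi(u)$ and have rank at most $j<m$, so this space meets $\mathcal D$ only in $0$. The inclusion therefore has probability $q^{-\varphi(u)}$, and
\[
\Pr[\Y=Y]\le q^{-\varphi(u)-uh}.
\]
Since $\mathcal D$ has no element of rank 1, $\G z$ is uniform for every $z\ne0$. By the union bound, each of $\G A$ and $\mathbf B$ has rank below $u$ with probability at most $q^{-j}$. So $\Y$ has rank $u$ except with probability at most $\eta=2q^{-h/4}$, and $H(\Y)\ge(1-\eta)(\varphi(u)+uh)\log q$. As $\varphi(u)+uh\le h^2$,
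\[
I(\X;\Y)\ge\varphi(m)\log q-\eta h^2\log q=\varphi(m)\log q-O(1).
\]
Finally, choose $\mathbf j$ uniformly among its $h/4-O(1)$ allowed values. The rank of $\Y$ identifies $\mathbf j$ with error probability at most $\eta$, so Fano's inequality gives $I(\mathbf j;\Y)\ge\log h-O(1)$. Hence
\[
C_M\ge I(\mathbf j;\Y)+I(\X;\Y\mid\mathbf j)\ge\varphi(m)\log q+\log h-O(1).\qedhere
\]
\end{proof}

\section{The Cost of Random Basis Selection}\label{sec:sel}

We now allow all dimensions and compare the random selector with the best one. The upper bound on $C_S$ and the lower bound on $R_u$ used below are close to~\cite[Theorem~5]{JMFD} and~\cite[Theorem~1]{YHMYY}, respectively. What we add is a choice of $u$ that serves every channel, and an example showing that the resulting factor is sharp.

\begin{theorem}\label{th:sel}
Let $\alpha=\min\{h/T,1/2\}$. As $h\to\infty$, uniformly in $q$ and $T\ge h$,
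\[
\sup_\G\frac{C_S}{C_R}=\frac{1+o(1)}{1-\alpha+\alpha^2},
\]
where the supremum is over all distributions with $\Pr[\G\ne0]>0$. The upper bound remains true if $C_R$ is replaced by $R_u$ with $u=\lceil k(T-k)/T\rceil$.
\end{theorem}
\begin{proof}
Put $\mu=\varphi(k)/T$. Then $h/6\le\mu\le\min\{k,T/4\}$ and $T/(T-\mu)=(1+o(1))/(1-\alpha+\alpha^2)$.

For the upper bound, let $u=\lceil\mu\rceil$. Every input has $I(\row\X;\row\Y)\le H(\row\Y\mid\br)$. If $\br=0$, the output is fixed. If $\br=r\ge1$, it takes at most $4(h+1)q^{\varphi(\min\{r,k\})}$ values, and
\[
T-1\le\varphi(\min\{r,k\})\le T\min\{r,u\}.
\]
Hence $C_S\le(1+o(1))\,T\,\E[\min\{\br,u\}]\log q$.

Next fix a value $G$ of rank $r\ge1$, and let $s=\min\{r,u\}$. Lemma~\ref{le:restrict} gives
\[
\E[\bv_u\mid\G=G]\ge s-2^{s-u}\ge(1-1/u)s,
\]
because $2^s/s$ is nondecreasing on the positive integers. By (\ref{eq:Ru}),
\[
R_u\ge(1-1/u)(T-u)\,\E[\min\{\br,u\}]\log q .
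\]
Therefore $C_S/C_R\le C_S/R_u\le(1+o(1))T/(T-\mu)$.

For the lower bound, put $\theta=1/(T-2\mu+1)$, so that $1-\theta=\theta(T-2\mu)$. Let $\G$ keep the first $k$ packets with probability $\theta$, and only the first packet otherwise, erasing the rest. If $W$ consists of the first $k$ coordinates, then $\bv_W$ determines $\N\cap W$. Lemma~\ref{le:J}(b) gives
\[
C_S+1\ge\big[(1-\theta)(T-1)+\theta\mu T\big]\log q\ge\theta(T-1)(T-\mu)\log q .
\]
For every input dimension $j$ we have $\E\bv_j\le1-\theta+\theta j=\theta(T-2\mu+j)$, and $(T-j)(T-2\mu+j)\le(T-\mu)^2$. By (\ref{eq:Ru}) and (\ref{eq:CR}),
\[
C_R\le\theta(T-\mu)^2\log q+2+\log(h+1).
\]
Since $\theta(T-\mu)^2\ge9T/16$ for large $h$, the additive terms are negligible. Hence $C_S/C_R\ge(1-o(1))T/(T-\mu)$.
\end{proof}

\section{Conclusion and Final Comments}\label{sec:con}

We have determined the worst case of the two restrictions behind the capacity formula of~\cite{UN}, for memoryless channels without additive errors and with $T\ge h$. A single well-chosen dimension costs at most a logarithmic number of bits, which Theorem~\ref{th:main} identifies up to an absolute constant. Random basis selection can asymptotically cost up to a quarter of the subspace coding capacity. We close with three comments.
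\begin{enumerate}
\item By Theorem~\ref{th:main}, constant-dimension coding stays within a bounded gap of $C_S$ for all transfer matrix distributions if and only if $T=\Omega(h\log h)$.
\item The example in Theorem~\ref{th:sel} needs only packet erasures. Those in Theorems~\ref{th:main} and~\ref{th:matrix} impose linear relations among the entries of a random matrix. We have not decided whether a network with independent uniform coding coefficients can have an unbounded constant-dimension loss.
\item For matrix coding with $T>h$, Lemma~\ref{le:lower} and (\ref{eq:known}) place the worst-case loss between $\beta\ell-12$ and $\log(h+1)$. We have not determined it more precisely.
\end{enumerate}

\end{document}
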